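\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sR}{\mathsf R}
\newcommand{\sC}{\mathsf C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\proj}{proj}
\begin{document}
\begin{center}
{\LARGE\bfseries A Cube-Root Law for Equilibrium Turnover\\[2pt] in Random Matrix Games\par}
\vspace{0.65em}
\end{center}
\begin{center}
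Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the payoffs of a large random zero-sum game are slightly revised, how many of the actions used in equilibrium are replaced? Take an $n\times n$ game with independent entries from a symmetric subgaussian law of variance one whose density has bounded variation. We show that each player drops, and also adopts, about $(3n^2\cE/16\pi^2)^{1/3}$ actions, where $\cE$ is the squared length of one projected gradient step from the old equilibrium. The formula holds for every deterministic perturbation of operator norm $o(\sqrt n)$ whose explicit turnover scale $t_n$ satisfies $\sqrt n\log n\ll t_n\ll n$. The error is $o(t_n)$ in probability. For Gaussian entries the range extends to $t_n\gg\log^4n$. In these ranges Gaussian noise of amplitude $\varepsilon$ replaces about $0.267\,n\varepsilon^{2/3}$ actions on each side. One new action gives an explicit limit law on the scale $n^{2/3}$, and in a Gaussian game one changed payoff gives a limit law on the scale $n^{1/3}$. The proof compares the old equilibrium and the direction of its displacement with two independent Gaussian vectors.
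\end{abstract}

\section{The perturbed game and its four counts}\label{sec:main}

In the simulations of Faris and Maier, optimal play in a random square game used about half of the available actions \cite{FM}. Zhou recently found the fluctuations of this number by offering the players fresh actions and testing them against the equilibrium inequalities \cite{Zhou}. An action that passes the test leaves the equilibrium where it was. What happens when it fails? The size of the support does not say how many old actions are abandoned or how many others take their place. The same question can be put to any small revision of the payoffs. On a fixed generic board a sufficiently small revision replaces nothing. How does the response grow once replacements begin?

Jonasson located the Gaussian mean support size \cite{Jon}, Berg and Engel predicted the profile of the weights \cite{BE}, and Cosson and Massouli\'e found the order of the value \cite{CM}. These results, like the limit theorems in \cite{Zhou}, describe one equilibrium at a time. The nearest work on response that we know concerns other models. Aldous and Percus predicted a cubic relation between excess cost and distance from the optimum in random matching and travelling salesman problems \cite{AP}. Avalanches in marginally stable packings and perceptrons have been studied by replica methods and simulation \cite{FS,FSU}. Here we obtain a first-order formula, including its constant, for a general small perturbation of a game.

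Call a law \emph{regular} if it is symmetric about zero, subgaussian, of variance one, and has a density of bounded variation. The standard normal law and the uniform law on $[-\sqrt3,\sqrt3]$ are regular. Let $A$ be an $n\times n$ matrix with independent entries from a fixed regular law. The row player maximizes $p^\top Aq$ over probability vectors $p$, and the column player minimizes it over $q$. Almost surely the optimal $p,q$ are unique, their supports $I,J$ have a common size $K$, and every unused action is strictly worse than the value $V$ against the opposing strategy.

Let $\Delta$ be a deterministic matrix. Primes refer to the game $A'=A+\Delta$, which has the same almost sure properties. A constant added to all payoffs does not affect the strategies, so we assume that the entries of $\Delta$ sum to zero. The four counts are
\[
 |I\setminus I'|,\qquad |I'\setminus I|,\qquad |J\setminus J'|,\qquad |J'\setminus J| .
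\]
Let $\alpha_\sR$ be the angle between $p$ and $p'$, and $\alpha_\sC$ the angle between $q$ and $q'$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\hat p=p/\|p\|$, $\hat q=q/\|q\|$. Vectors in $\R^{2n}$ are indexed by all the actions, the row side $\sR$ followed by the column side $\sC$. Put
\[
 x=\sqrt{\frac n2}\,(\hat p,\hat q),\qquad
 M=\sqrt{\frac2n}\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad
 D=\sqrt{\frac2n}\begin{pmatrix}0&\Delta\\-\Delta^\top&0\end{pmatrix}.
\]
Let the vector $a$ equal $V/\|q\|$ on $\sR$ and $-V/\|p\|$ on $\sC$. The slack vector $s=a-Mx$ is nonnegative, and $x_is_i=0$ for every $i$. Thus $z=x-s$ has positive part $z_+=x$ and negative part $z_-=s$. Against the old strategies, the perturbation changes the payoffs of the pure actions by
$f=Dx=(\Delta\hat q,-\Delta^\top\hat p)$.
Define
\begin{equation}\label{eq:energy}
 \cE=\|(z+f)_+-z_+\|^2,\qquad
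 t_n=\Bigl[n\bigl(\|\Delta\|_F^2+\|\Delta\one\|^2+\|\Delta^\top\one\|^2\bigr)\Bigr]^{1/3}.
\end{equation}
The first quantity is the squared length of a single projected gradient step. It can be computed without solving the new game. The second is deterministic, and we shall see that $n^2\,\E\cE\le2t_n^3$.

\begin{theorem}[Cube-root law]\label{thm:main}
Let the entry law be regular, and let $\Delta=\Delta_n$ be deterministic with zero sum, $\|\Delta\|=o(\sqrt n)$ and $t_n=o(n)$. Suppose either that $t_n/(\sqrt n\log n)\to\infty$, or that the entries are Gaussian and $t_n/\log^4n\to\infty$. Put $c_*=(3/(16\pi^2))^{1/3}$. Each of the four counts $N$ and each of the two angles $\alpha$ satisfy
\begin{equation}\label{eq:main}
 N=c_*(n^2\cE)^{1/3}+o_\Pp(t_n),\qquad
 \alpha=\Bigl(\frac{3\pi\cE}{2n}\Bigr)^{1/3}+o_\Pp(t_n/n).
\end{equation}
\end{theorem}

The two players respond equally to first order, even when $f$ is carried by one side. Three choices of $\Delta$ give the following limits, in which $Z,Z_1,Z_2$ are independent standard normal variables.

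\begin{corollary}\label{cor:examples}
Let the entry law be regular, and let $N$ be any of the four counts.
\begin{enumerate}
\item[(a)] Add independent $N(0,\varepsilon^2)$ noise to every payoff, where $\varepsilon\to0$ and $\varepsilon\gg n^{-3/4}\log^{3/2}n$. Then $N/(n\varepsilon^{2/3})\to c_*$ in probability. For Gaussian entries the lower condition can be weakened to $\varepsilon\gg n^{-3/2}\log^6n$.
\item[(b)] Suppose the entries are Gaussian, and add a fixed $\tau\ne0$ to $A_{11}$. Then
\[
 n^{-1/3}N\ \Longrightarrow\ c_*\bigl(2\tau^2(Z_1^2+Z_2^2)\bigr)^{1/3}\,\one_{\{Z_1>0,\ Z_2>0\}} .
\]
\item[(c)] Delete the first row, or equivalently add a fresh row to an $(n-1)\times n$ board. Then $n^{-2/3}N\Longrightarrow c_*Z_+^{2/3}$.
\end{enumerate}
\end{corollary}

A simplex pivot exchanges one basic variable. Any sequence of pivots from the old optimal basis to the new one therefore has length at least $|I\setminus I'|+|J'\setminus J|$, whatever the pivot rule.

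The exponent can be anticipated as follows. A rotation by $\alpha$ should switch about $n\alpha$ actions, each with a weight of order $\alpha$ in one game and a slack of order $\alpha$ in the other. The products of these weights and slacks total about $n\alpha^3$. Skew-symmetry cancels the quadratic term, which leaves this cubic term to balance $\cE$.

The proof makes the balance exact in three stages. Section~\ref{sec:close} shows that the displacement is small and is shared among many actions. Section~\ref{sec:gauss} bounds the joint law of the two equilibria by a Gaussian product law. Section~\ref{sec:balance} counts the switches under that law and solves for the angles. Section~\ref{sec:examples} treats the three examples. External results are stated where they first enter. From now on, $O$ and $o$ applied to random quantities are meant in probability, and ``with high probability'' means with probability tending to one. Constants $c,C$ may depend on the entry law.

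\section{How close are the two equilibria?}\label{sec:close}

Put $\theta=\max(\alpha_\sR,\alpha_\sC)$, and let $\cX$ be the set of actions used in exactly one of the two games. This section needs no rates. We use throughout that, with high probability, $\|A\|\le C\sqrt n$ and $\max|A_{ij}|\le\log n$. By hypothesis $\|D\|=o(1)$.

\subsection{Locating the nearly optimal strategies}

We take two results from \cite[Theorem 1.1 and Lemma 2.1]{Zhou}, valid for every symmetric law of variance one. First,
\begin{equation}\label{eq:tight}
 K-n/2=O(\sqrt n),\qquad V=O(1/n).
\end{equation}
In particular $\|a\|=O(1)$. For the second, let $\nu$ be the law of $\sqrt2Z_+$, and for a unit vector $w\ge0$ let $\nu_w$ be the empirical law of the numbers $\sqrt n\,w_j$. Write $W_2$ for the quadratic Wasserstein distance. For each $\epsilon>0$ there are $b,c,C>0$ with
\begin{equation}\label{eq:exclusion}
 \Pp\bigl(\text{some unit }w\ge0\text{ has }Aw\le b\one\text{ and }W_2(\nu_w,\nu)\ge\epsilon\bigr)\le Ce^{-cn}.
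\end{equation}
For a set $P$ of rows, $A_P$ denotes the submatrix on those rows.

\begin{lemma}\label{lem:close}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $\delta>0$ such that the following holds with high probability. If a unit vector $w\ge0$ satisfies $\|(A_{P^c}w)_+\|\le\delta\sqrt n$ for some $|P|\le\delta n$, then $W_2(\nu_w,\nu)\le\epsilon$ and $\|w-\hat q\|\le\epsilon$. The same holds with $-A^\top,\hat p$ in place of $A,\hat q$.
\item[(b)] If $\sigma_n\to0$, only $o(n)$ actions have $|z_i|\le\sigma_n$.
\item[(c)] We have $\theta=o(1)$, $\max_i|a_i'|=o(1)$ and $|\cX|=o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A row violating $(Aw)_i\le b$ satisfies this inequality after its sign is reversed, and sign reversals preserve the law of $A$. A union bound over sets of at most $\delta_1n$ reversed rows therefore extends \eqref{eq:exclusion} to vectors with at most $\delta_1n$ violations, if $\delta_1$ is small. Chebyshev's inequality now gives the assertion about $\nu_w$. It applies to $\hat q$ by \eqref{eq:tight}. After decreasing $\delta$, it applies with any prescribed tolerance $\epsilon_1$ to $w$, to $\hat q$, and to $(w+\hat q)/\|w+\hat q\|$. All three then have coordinate sum $\sqrt{n/\pi}\,(1+O(\epsilon_1))$. Hence $\|w+\hat q\|=2-O(\epsilon_1)$ and $\|w-\hat q\|^2=O(\epsilon_1)$. The matrix $-A^\top$ has the law of $A$, which completes (a).

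For used actions, (b) follows from the limiting profile and $K/n\to1/2$. An unused row can be deleted without changing the equilibrium. Its slack is then a constant minus a unit linear combination of its entries, where the constant and the coefficients are determined by the other rows. Such combinations have uniformly bounded densities \cite[Theorem 1.2]{RVsmall}. Thus $\Pp(0<s_i\le\sigma_n)\le C\sigma_n$, and likewise for columns.

For (c), consider the case $V'\le0$, the other being symmetric. Then $\|(A\hat q')_+\|\le\|\Delta\|$, so $\|\hat q'-\hat q\|=o(1)$ by (a). Consequently $A'\hat q'$ is within $o(\sqrt n)$ of $A\hat q$, which is $o(1)$ on the $K$ used rows. Its largest coordinate $V'/\|q'\|\le0$ is therefore $o(1)$. The profile gives $\|q'\|=O(n^{-1/2})$, so $V'=o(n^{-1/2})$. This bounds $a'$ and allows us to apply (a) to $\hat p'$. Finally $\|z'-z\|=o(\sqrt n)$, so by (b) only $o(n)$ coordinates change sign.
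\end{proof}

\subsection{Keeping weights and angles away from zero}

The next argument is a form of the isolation method, as in \cite{BV}.

\begin{lemma}\label{lem:isolate}
In each of the games $A,A'$, with high probability every action has weight at least $n^{-19}$ or payoff slack at least $n^{-3}$. With high probability, any change of at most $n^{-50}$ in each entry preserves the supports and moves the strategies by at most $n^{-22}$ in $\ell^1$.
\end{lemma}
\begin{proof}
Let $B$ be either board, possibly with one action deleted. Write $V(h),q(h)$ for the value and the optimal column strategy after adding $h$ to column $j$. Suppose a probability vector $w$ is $\epsilon$-optimal, meaning that $Bw\le(V(0)+\epsilon)\one$. Then
$V(0)+hq_j(h)\le V(h)\le V(0)+\epsilon+hw_j$.
For $h>0$ this gives
\[
 q_j(h)-\epsilon/h\le w_j\le q_j(-h)+\epsilon/h .
\]
By bounded variation the two shifted boards are within $Cnh$ in total variation. Hence $\E[q_j(-h)-q_j(h)]\le Cnh$. Take $h=\sqrt\epsilon$ and sum over $j$. The set of $\epsilon$-optimal strategies has expected $\ell^1$ diameter at most $Cn^2\sqrt\epsilon$, and the same holds for the row player.

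Now let $B$ be a full board, with equilibrium $p,q$ and value $V$. Let $q^i,V^i$ refer to the board without row $i$, and put $g_i=B_iq^i-V^i$. With high probability, for every $i$ we have $n^{-3}\le|g_i|\le n$ by the density bound, and the $n^{-18}$-optimal set of the smaller board has diameter at most $n^{-5}$. If $g_i<0$, row $i$ has slack $-g_i$. If $g_i>0$, then $V\le p^\top Bq^i\le V^i+p_ig_i$. A weight $p_i\le n^{-19}$ would make $q$ an $n^{-18}$-optimal strategy of the smaller board. This would give
$g_i\le B_i(q^i-q)+V-V^i\le n^{-4}+n^{-18}$,
a contradiction. Columns are treated in the same way. The last assertion follows from these lower bounds and the diameter estimate at $\epsilon=2n^{-50}$.
\end{proof}

We may now add $n^{-60}G$ to $\Delta$, where $G$ is an independent standard Gaussian matrix with its average entry subtracted. With high probability this preserves the four counts. It changes the other terms of \eqref{eq:main} negligibly. Conditionally on $A$, it makes each difference $f_i-f_j$ within a side Gaussian with variance $2n^{-120}$. By Fubini's theorem we can fix a realization of $G$, with entries at most $n$ in absolute value, for which all these differences exceed $n^{-63}$ in absolute value with high probability. Two actions of one player that are used in both games are tied in both. Therefore $f_i-f_j$ is cancelled by the corresponding difference of coordinates of $(M+D)(x'-x)$. From now on we may assume that, with high probability,
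\begin{equation}\label{eq:poly}
 \min(\alpha_\sR,\alpha_\sC)\ge n^{-64},\qquad |z_i|,|z_i'|\ge n^{-20}\quad\text{for all }i .
\end{equation}

\subsection{Spreading the displacement over many actions}

For an action $i$, let $\alpha_i$ be the angle of its owner and $\beta_i$ the angle of the opponent. Define
\[
 d_i=\frac{x_i'-x_i\cos\alpha_i}{\sin\alpha_i},\qquad \xi=d+Md,\qquad r=Dd .
\]
On each side $d$ is orthogonal to $x$ and has squared norm $n/2$. We measure weights, slacks and payoff changes in units of the angles:
\[
 u_i=x_i\cot\alpha_i-s_i\cot\beta_i,\qquad
 u_i'=\frac{x_i'}{\sin\alpha_i}-\frac{s_i'}{\sin\beta_i},\qquad
 F_i=\frac{(f_i+a_i)\cos\beta_i-a_i'}{\sin\beta_i}.
\]
Substituting $x_i'=x_i\cos\alpha_i+d_i\sin\alpha_i$ into $s'=a'-(M+D)x'$ gives
\begin{equation}\label{eq:update}
 u'=u+\xi+r+F,\qquad d=u'_+-u_+ .
\end{equation}
On each side $F_i$ is an increasing affine function of $f_i$. Moreover,
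\begin{equation}\label{eq:common}
 ((M+D)d)_i=-F_i\qquad\text{if $i$ is used in both games.}
\end{equation}
Put $v_i^2=x_i^2+d_i^2+(Mx)_i^2+(Md)_i^2$ with $v_i\ge0$, so that $\|v\|^2=O(n)$.

We shall use the Hanson--Wright estimate \cite{RVhw} in the following form. If $X$ has independent, centered, uniformly subgaussian coordinates of variance one and $E$ is a fixed $k$-dimensional subspace, then
\begin{equation}\label{eq:hw}
 \E\exp\{\lambda(\|\proj_EX\|^2-k)\}\le e^{C\lambda^2k}\qquad(|\lambda|\le c).
\end{equation}

\begin{lemma}\label{lem:spread}
For every $\epsilon>0$ there is $\delta>0$ such that, with high probability, $\sum_{i\in P}v_i^2\le C\epsilon n$ for every set $P$ of at most $\delta n$ actions.
\end{lemma}
\begin{proof}
We may take $\epsilon$ small and $P$ a set of rows. The limiting profile handles $x$. For the other terms we combine lists built from deleted data, as in \cite[Section 3]{Zhou}, with a test projection in the spirit of \cite{RVdeloc}.

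\emph{Lists of supports.} Fix $\kappa>0$. For small $\delta$, each $A_{P^c}$ determines a list of at most $e^{\kappa n}$ pairs $(I_1,J_1)$ with the following property. With high probability, for all $|P|\le\delta n$, the list contains every pair within Hamming distance $\delta n$ of $(I,J)$. Indeed, fix a small tolerance in Lemma~\ref{lem:close}(a), with associated constant $\delta_0$. Consider the nonnegative unit column strategies with $\|(A_{P^c}w)_+\|\le\delta_0\sqrt n$. Consider also the nonnegative unit row strategies that vanish on $P$ and have $\|(A^\top w)_-\|\le\delta_0\sqrt n$. Both families depend only on $A_{P^c}$. They contain $\hat q$ and, for small $\delta$, the normalized restriction of $\hat p$ to $P^c$. Their members are close to $\hat q$ and $\hat p$. By the profile and \eqref{eq:tight}, thresholding any member at a small multiple of $n^{-1/2}$ recovers the corresponding support up to a small fraction of $n$. Take the first pair of sets obtainable in this way, in a fixed ordering, and list a small Hamming ball around it. Keep only pairs whose two sizes are within $2\delta n$ of $n/2$.

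It follows that an estimate which fails with conditional probability at most $Ce^{-c\epsilon n}$, given $A_{P^c}$, holds with high probability for all $P$ and all listed pairs. For this we choose $\kappa$ and then $\delta$ small in terms of $\epsilon$. By Lemma~\ref{lem:close}(c), the lists include $(I\cap I',J\cup J')$ and $(I\cup I',J\cap J')$.

\emph{The payoffs $Mx$ and $Md$.} For a listed pair, consider the vectors $w$ supported on $J_1$ for which $Aw$ is constant on $I_1\setminus P$. Add to this space the corresponding space for $A'$. Almost surely all submatrices have full rank, so the sum has dimension at most $10\delta n+2\le\epsilon n$. It is determined by $A_{P^c}$. A net argument bounds the norm of $A_P$ on this space by $C\sqrt{\epsilon n}$, with failure probability $2e^{-\epsilon n}$. For the pair $(I\cap I',J\cup J')$ the space contains $q$ and $q'$. This bounds $(Mx)_P$ and $(Md)_P$.

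\emph{The direction $d$.} With high probability, every square submatrix of $A$ of side $k=\lfloor n/2\rfloor$ has at least $2\epsilon n$ singular values below $C\epsilon\sqrt n$. For one submatrix, the singular values divided by $\sqrt k$ have limiting density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$ \cite{MP}. To treat all submatrices, condition on $\max|A_{ij}|\le\log n$ and write $(20\epsilon-|t|)_+$ as a difference of even convex Lipschitz functions. The average of each over the scaled singular values is a convex $O(1/k)$-Lipschitz function of the entries. Talagrand's inequality, applied as in \cite{GZ}, bounds any fixed deviation from its median by $4\exp(-cn^2/\log^2n)$. This permits a union over $4^n$ submatrices.

Order $J_1$ by its labels. Let $\mathcal W(J_1)$ consist of the vectors that are arbitrary in the first and last $\lceil n^{3/4}\rceil$ positions and constant on consecutive blocks of length $\lceil\sqrt n\rceil$ in between. Its dimension is $o(n)$. Put $B=A_{I_1\setminus P,J_1}$, which differs from a $k\times k$ submatrix in $O(\delta n)$ rows and columns. By interlacing there is a subspace $E\perp\mathcal W(J_1)$ of dimension $\lceil\epsilon n\rceil$ on which $B$ has norm at most $C\epsilon\sqrt n$. We can choose $E$ as a function of $B$. By \eqref{eq:hw} and a net in $\R^P$,
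\[
 \|\proj_EA_{P,J_1}^\top w_P\|\ge\tfrac12\sqrt{\epsilon n}\,\|w_P\|\qquad\text{for all }w_P\in\R^P,
\]
with conditional failure probability $Ce^{-c\epsilon n}$. Project $(A^\top w)_{J_1}=A_{P,J_1}^\top w_P+B^\top w_{I_1\setminus P}$ onto $E$. We obtain a property of $A$ alone which holds with high probability:
\begin{quote}
If $(I_1,J_1)$ is within $\delta n$ of the equilibrium supports, $w$ is a unit vector supported on $I_1$, and $(A^\top w)_{J_1}$ is within $\epsilon\sqrt n$ of $\mathcal W(J_1)$, then $\|w_P\|\le C\sqrt\epsilon$ for all $|P|\le\delta n$.
\end{quote}

Rearrange the columns of $A$ in increasing order of $f_j$. This order is a function of $p$, and $p$ is invariant under column permutations. The rearranged matrix thus has the law of $A$ and has the same property. Take $w=\sqrt{2/n}\,d_\sR$ and the pair $(I\cup I',J\cap J')$. By \eqref{eq:common}, $(A^\top w)_{J_1}$ is within $\|\Delta\|=o(\sqrt n)$ of a monotone sequence of norm $O(\sqrt n)$. Away from the two end segments that sequence is $O(n^{1/8})$. Its squared distance from $\mathcal W(J_1)$ is therefore $O(n^{3/4})$, and the property bounds $d_P$.
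\end{proof}

\section{From two equilibria to independent Gaussians}\label{sec:gauss}

We bound the joint density of the equilibria by a first moment calculation of Kac--Rice type. Such calculations have been used for a single equilibrium in \cite{Rob} and for minimizers with Gaussian data in \cite{AMS}. There are two factors: the determinants of the active submatrices, and the density of the linear forms in $A$ that the equilibria prescribe. Upper bounds suffice for both, and we can afford to lose a factor $e^{o(t_n)}$. Note that
\begin{equation}\label{eq:frob}
 \|\Delta\|_F\le t_n\sqrt{t_n/n}=o(t_n),\qquad \|D\|_F^2\le4t_n^3/n^2=o(t_n).
\end{equation}

\subsection{Bounding the determinants}

For a square matrix $B$ put $\cD(B)=\det(n^{-2}\mathrm{Id}+2B^\top B/n)$.

\begin{lemma}\label{lem:det}
For a fixed $k\times k$ submatrix $B$ of $A$ or $A'$ and every $m\ge1$,
\[
 \|\cD(B)\|_{L^m}\le n^{Cm}\exp\{-n/2+2(k-n/2)^2/n+4\|\Delta\|_F\}.
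\]
\end{lemma}
\begin{proof}
Write $|\det B|$ as the product of the distances of its rows from the spans of the earlier rows. Let $X$ be a row of the unperturbed submatrix and $E$ a fixed subspace of dimension $j$. The $L^{2m}$ norm of $\|\proj_EX\|$ is at most $\sqrt j\,e^{Cm/j}$. For $m\le cj$ this follows from \eqref{eq:hw} and $t^m\le e^{m(t-1)}$. For larger $m$, \eqref{eq:hw} bounds the norm by $C\sqrt m$. Adding a deterministic row $\Delta_i$ multiplies the bound by at most $\exp(\|\Delta_i\|/\sqrt j)$. Averaging over orders of the rows shows that, in some order, these exponents sum to at most $2\|\Delta\|_F$. Successive conditioning gives
$\|(\det B)^2\|_{L^m}\le k!\,n^{Cm}e^{4\|\Delta\|_F}$.

Expand $\det(B^\top B+\mathrm{Id}/(2n))$ in squared minors. The minors of side $k-j$ contribute at most the preceding bound times $(2n)^{-j}\binom kj/j!$, and these factors have a bounded sum. Finally, Stirling's formula and $\log t\le t-1$ give
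$k!(2/n)^k\le C\sqrt n\exp\{-n/2+2(k-n/2)^2/n\}$.
\end{proof}

Take $m=\lceil\sqrt n\rceil$. A variable exceeds $e^{2m}$ times its $L^m$ norm with probability at most $e^{-2n}$. With high probability, all square submatrices of both boards therefore satisfy
\begin{equation}\label{eq:alldet}
 \cD(B)\le\exp\{-n/2+2(k-n/2)^2/n+4\|\Delta\|_F+C\sqrt n\log n\}.
\end{equation}

\subsection{Bounding the density of a projection}

The next lemma adds an exponential tilt to Ball's argument for sections of the cube \cite{Ball}. Put $\psi(t)=\min(t^2,t^4)$.

\begin{lemma}\label{lem:density}
Let $X$ have independent coordinates from a regular law. Let $E$ be a subspace whose orthogonal projection has diagonal entries $c_k\le1/2$. The density $\varrho$ of $\proj_EX$ on $E$ satisfies
\[
 \varrho(\lambda)\le(2\pi)^{-\dim E/2}\exp\Bigl\{-\tfrac12\|\lambda\|^2+C_0\sum_k\bigl(\psi(\lambda_k)+c_k^2\bigr)\Bigr\},
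\]
where $C_0$ depends only on the law.
\end{lemma}
\begin{proof}
Let $\rho$ be the entry density and $L$ its logarithmic moment generating function, and put $\rho_t(y)=e^{ty-L(t)}\rho(y)$. Symmetry and subgaussianity give $L(t)\le t^2/2+C\psi(t)$. Tilt coordinate $k$ by $\lambda_k$. Since $\lambda\in E$, the tilt is a function of $\proj_EX$. Fourier inversion under the tilted law gives
\[
 \varrho(\lambda)\le e^{-\|\lambda\|^2+\sum_kL(\lambda_k)}\,(2\pi)^{-\dim E}\int_E\prod_k|\widehat{\rho_{\lambda_k}}(w_k)|\,dw .
\]
The geometric Brascamp--Lieb inequality \cite{Ball} states that
$\int_E\prod_kg_k(\langle w,e_k\rangle)^{c_k}dw\le\prod_k(\int g_k)^{c_k}$
for $g_k\ge0$ and unit vectors $e_k\in E$ with $\sum_kc_k\,e_k\otimes e_k=\mathrm{Id}_E$. Apply it to the normalized projections of the coordinate vectors, omitting those with $c_k=0$. Our integral is at most $\prod_kQ(\lambda_k,c_k)^{c_k}$, where $Q(t,c)=c^{-1/2}\int|\widehat{\rho_t}|^{1/c}$. As $\sum_kc_k=\dim E$, it remains to prove
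\[
 c\log\bigl(Q(t,c)/\sqrt{2\pi}\bigr)\le C(\psi(t)+c^2)\qquad(0<c\le1/2).
\]
Plancherel's theorem gives $\int|\widehat{\rho_t}|^2\le2\pi\|\rho\|_\infty e^{L(2t)}\le Ce^{Ct^2}$, which settles $|t|\ge1$. For $|t|\le1$, we have $|\widehat{\rho_t}(w)|\le\exp(-L''(t)w^2/2+Cw^4)$ on a small fixed interval about zero. Here $L''(t)=1+O(t^2)$ is bounded below. Outside that interval the modulus is uniformly less than one, because the densities $\rho_t$ form a compact subset of $L^1$. Together with the $L^2$ bound this gives $Q(t,c)\le\sqrt{2\pi}(1+Ct^2+Cc)$. Use $ct^2\le c^2+t^4$ to finish.
\end{proof}

\subsection{Counting pairs of equilibria}

Let $\tilde a\in\R^{2n}$ be constant on each side, with entries at most $2n^{-1/2}\log n$ in absolute value. Write $\Gamma_{\tilde a}$ for the Gaussian density on $\R^{2n}\times\R^{2n}$ with mean $(-\tilde a,0)$ and identity covariance. A Borel function $\Phi$ is a \emph{test} if $\int e^\Phi\,\Gamma_{\tilde a}\le\exp(\log^3n)$ for every such $\tilde a$. Put
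\[
 \eta=n^{-\log n},\qquad
 \gamma=\sqrt{2/n}\,\langle d,Md\rangle_\sR,\qquad
 H=\sum_iv_i^2\one_{\{v_i>\log n\}},
\]
where a subscript restricts an inner product to the indicated actions.

\begin{proposition}[Gaussian comparison]\label{prop:compare}
On an extension of the probability space there are a random point $(\tilde z,\tilde\xi)$ and a random number $\cR\ge1$ with the following properties. With high probability $(\tilde z,\tilde\xi)$ is within $\sqrt\eta$ of $(z,\xi)$. For every deterministic sequence of tests, $\Phi(\tilde z,\tilde\xi)\le\cR$ with high probability. Finally,
\begin{equation}\label{eq:R}
 \cR\le\gamma^2/2+o\bigl(t_n+H+|\cX|+\|d_\cX\|^2\bigr).
\end{equation}
\end{proposition}
\begin{proof}
\emph{The prescribed part of the matrix.} Let $E$ be the space of $n\times n$ matrices that vanish, as bilinear forms, on $\{p,p'\}^\perp\times\{q,q'\}^\perp$. Its dimension is $4n-4$. Put $\lambda=\proj_EA$, and let $c_{ij}$ be the diagonal entries of $\proj_E$. On each side, the restrictions of $\sqrt{2/n}\,x$ and $\sqrt{2/n}\,d$ form an orthonormal basis for the span of the two strategies. Let $\Theta$ be the $2\times2$ compression of $A$ to these bases. Then $\|\lambda\|_F^2=\|Mx\|^2+\|Md\|^2-\|\Theta\|_F^2$. Since $M$ is skew-symmetric and $z+a=x+Mx$,
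\begin{equation}\label{eq:pyth}
 \|\lambda\|_F^2=\|z+a\|^2+\|\xi\|^2-2n-\|\Theta\|_F^2 .
\end{equation}
Define
\[
 \cR_0=\tfrac12\|\Theta\|_F^2+C_0\sum_{ij}\bigl(\psi(\lambda_{ij})+c_{ij}^2\bigr),\qquad
 \cR_1=\tfrac2n\bigl[(K-n/2)^2+(K'-n/2)^2\bigr].
\]

We check that $\cR_0+\cR_1$ obeys \eqref{eq:R}. First, $\cR_1=O(1+|\cX|^2/n)$ and $|\cX|=o(n)$. The diagonal entries of $\Theta$ are $\hat p^\top A\hat q=O(1)$ and $\gamma$. Up to sign, the others are $\sqrt{2/n}$ times $\langle d,Mx\rangle_\sR$ and $\langle d,Mx\rangle_\sC$. The product $d_is_i$ vanishes outside $\cX$, and $\|s_\cX\|=o(\sqrt n)$ by Lemma~\ref{lem:spread}. Thus
\begin{equation}\label{eq:offdiag}
 |\langle d,Mx\rangle_\sR|+|\langle d,Mx\rangle_\sC|=O(\sqrt n)+o(\sqrt n)\,\|d_\cX\|.
\end{equation}
Expanding the projection in the two bases gives $c_{ij}\le2(v_i^2+v_j^2)/n$ and $|\lambda_{ij}|\le Cv_iv_j/\sqrt n$ for a row $i$ and a column $j$. Since $\max v_i^2=o(n)$, we get $\sum c_{ij}^2=O(\log^2n)+o(H)$. Pairs with $v_i,v_j\le\log n$ contribute $O(\log^4n)$ to $\sum\psi(\lambda_{ij})$. For every $i$ and every fixed $L$,
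\[
 \sum_j\psi(v_iv_j/\sqrt n)\le v_i^2\Bigl(\frac1n\sum_{j:\,v_j>L}v_j^2+\frac{L^2v_i^2\|v\|^2}{n^2}\Bigr).
\]
Let $n\to\infty$ and then $L\to\infty$. Lemma~\ref{lem:spread} makes the left side $o(v_i^2)$ uniformly in $i$. The remaining pairs therefore contribute $o(H)$.

\emph{Smoothing the pair.} Let $\Omega$ be an event of high probability on which \eqref{eq:poly} holds, $\|M\|+\|D\|\le C$, $|a_i|\le n^{-1/2}\log n$, $|a_i'|\le1$, $\theta\le1$ and $c_{ij}\le1/4$. For non-Gaussian entries, include \eqref{eq:alldet} in $\Omega$. Round the two angles and the four values taken by $a,a'$ to multiples of $\eta^2$, and mark the rounded parameters by tildes. There are $\exp(O(\log^2n))$ possible outcomes. For $\zeta=(\tilde z,\tilde z')\in\R^{4n}$ put
\[
 \Res(\zeta)=\bigl(M\tilde z_++\tilde z_--\tilde a,\ (M+D)\tilde z'_++\tilde z'_--\tilde a'\bigr).
\]
At $(z,z')$ this vanishes up to the rounding error. Let $\Pi$ be the coordinate projection onto the used actions. On the orthant of $z$, the first component has linear part $L=M\Pi-(\mathrm{Id}-\Pi)$. Put $L_*=L-\Pi/n$. Skew-symmetry gives $\|L_*w\|^2=\|Lw\|^2+n^{-2}\|\Pi w\|^2$, and hence
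\[
 \|L_*w\|\ge\|Lw\|,\qquad\|L_*^{-1}\|\le Cn .
\]
The block triangular form of $L_*$ gives $|\det L_*|=\cD(A_{I,J})$. Define $L_*'$ from the second game in the same way. With an independent standard Gaussian $G\in\R^{4n}$, set
\[
 \zeta=(z,z')+\eta\,(L_*\oplus L_*')^{-1}G .
\]
Work on $\Omega\cap\{\|G\|\le n\}$. Then $\|\zeta-(z,z')\|\le C\eta n^2$, so no coordinate changes sign. Let $\varphi_\eta$ be the $N(0,\eta^2\mathrm{Id})$ density on $\R^{4n}$. Given $A$, the law of $\zeta$ restricted to this event has density at most
\begin{equation}\label{eq:conddens}
 2\,\cD(A_{I,J})\,\cD(A'_{I',J'})\,\varphi_\eta(\Res(\zeta)).
\end{equation}
The factor two covers the rounding.

Compute $\tilde u,\tilde u',\tilde F$ from $\zeta$ and the rounded parameters by the formulas of Section~\ref{sec:close}. Following \eqref{eq:update}, put
$\tilde\xi=\tilde u'-\tilde u-\tilde F-D(\tilde u'_+-\tilde u_+)$.
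By \eqref{eq:poly}, $(\tilde z,\tilde\xi)$ is within $\eta n^C\le\sqrt\eta$ of $(z,\xi)$.

For fixed parameters the map $\zeta\mapsto(\tilde z,\tilde\xi)$ is injective, because $\|D\|<1$. Suppose $\tilde z'$ has equally many positive coordinates on the two sides. In passing to $\tilde u'$, exactly $n$ of its coordinates are then divided by each sine. The map $\tilde u'\mapsto\tilde\xi$ has Jacobian at least one, since $\det(\mathrm{Id}-B)\ge1$ for skew-symmetric $B$. On these orthants the full Jacobian is therefore at least
\[
 \mathcal J=(\sin\tilde\alpha_\sR\sin\tilde\alpha_\sC)^{-n}.
\]

\emph{Averaging over the matrix.} Now fix $\zeta$ and the rounded parameters. Let $\Omega_\zeta$ be the part of $\Omega$ on which the rounding gives these parameters and $\|\zeta-(z,z')\|\le C\eta n^2$. Assume it is nonempty. On $\Omega_\zeta$ the supports, and hence $\cR_1$, are determined by $\zeta$. Form the deterministic space $\tilde E$ from $\tilde z_+,\tilde z'_+$ as $E$ was formed from $x,x'$. Then $\Res(\zeta)$ is an affine function of $\tilde\lambda=\proj_{\tilde E}A$. Let $\varrho$ be the density of $\tilde\lambda$. On $\Omega_\zeta$ the projections onto $E$ and $\tilde E$ differ by at most $\eta n^C$. Lemma~\ref{lem:density} and \eqref{eq:pyth} give
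\begin{equation}\label{eq:pointwise}
 \one_{\Omega_\zeta}\,e^{-\cR_0}\le Ce^n\,\Gamma_{\tilde a}(\tilde z,\tilde\xi)/\varrho(\tilde\lambda).
\end{equation}

The linear part of $\tilde\lambda\mapsto\Res(\zeta)$ is, up to signs, $\tilde\lambda\mapsto(\tilde\lambda Y,\tilde\lambda^\top X)$. Here the two columns of $X$ are the row parts of $\sqrt{2/n}\,\tilde z_+$ and $\sqrt{2/n}\,\tilde z'_+$, and those of $Y$ are the column parts. Let $\mu_1,\mu_2$ and $\mu_1',\mu_2'$ be the singular values of $X$ and $Y$. On $\tilde E$ the map has each of these as a singular value $n-2$ times. Its other four singular values are $(\mu_k^2+\mu_l'^2)^{1/2}\ge(\mu_k\mu_l')^{1/2}$. The product of all of them is at least $(\mu_1\mu_2\mu_1'\mu_2')^{n-1}$. Since $\mu_1\mu_2=(1+O(\sqrt\eta))\sin\tilde\alpha_\sR$, and similarly on the other side,
\begin{equation}\label{eq:integral}
 \E\frac{\varphi_\eta(\Res(\zeta))}{\varrho(\tilde\lambda)}
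 \le\int_{\tilde E}\varphi_\eta(\Res(\zeta))\,d\tilde\lambda\le C\eta^{-4}\mathcal J .
\end{equation}

For non-Gaussian entries, \eqref{eq:alldet} and \eqref{eq:frob} bound the product of determinants in \eqref{eq:conddens} by $\exp(-n+\cR_1+o(t_n))$. For Gaussian entries, resample the component of $A$ in $\tilde E$. The resulting matrix has the law of $A$, is independent of $\tilde\lambda$, and differs from $A$ by rank at most four. By interlacing, on $\Omega$ each determinant $\cD$ is at most $n^C$ times its resampled version. Independence and Lemma~\ref{lem:det} with $m=2$ then supply the same factor in expectation.

In both cases, \eqref{eq:pointwise} and \eqref{eq:integral} show that the product of \eqref{eq:conddens} with $\one_{\Omega_\zeta}e^{-\cR_0-\cR_1}$ has expectation at most $e^{o(t_n)}\mathcal J\,\Gamma_{\tilde a}(\tilde z,\tilde\xi)$. Multiply by $e^\Phi$, change variables from $\zeta$ to $(\tilde z,\tilde\xi)$, and sum over the rounded parameters. For a deterministic $\epsilon_n\to0$ and every test,
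\[
 \E\bigl[\one_{\Omega\cap\{\|G\|\le n\}}\exp\{\Phi(\tilde z,\tilde\xi)-\cR_0-\cR_1\}\bigr]\le e^{\epsilon_nt_n}.
\]
Take $\cR=\cR_0+\cR_1+\epsilon_nt_n+\log n$ and apply Markov's inequality.
\end{proof}

\section{Marginal actions and the cubic balance}\label{sec:balance}

The angles cancelled from the last estimate, so the comparison alone does not select them. They will be fixed by two exact identities: the equality of the support sizes, and $\langle d,(M+D)d\rangle=0$.

\subsection{Four tests}

Put $\chi_i=\one_{\{z_i>0\}}$, and multiply vectors coordinatewise. Each estimate below is first obtained at $(\tilde z,\tilde\xi)$. It passes to $(z,\xi)$ because the signs of $z$ are unchanged, the expressions have polynomially bounded derivatives, and $\sqrt\eta$ decays faster than every power of $n$. All four hold with high probability.

For a set $P$ of actions, let $\cV(P)$ be spanned by the coordinate vectors in $P$ and the restrictions of $\chi$ and $\chi f$ to each side. Since $f=Dz_+$, this space is a function of $z$. Put $\Lambda(k)=k\log(2en/k)$ and $\Lambda(0)=0$. The identity $\E e^{Z^2/3}=\sqrt3$ shows that $\max_P\{\frac13\|\proj_{\cV(P)}\xi\|^2-3\Lambda(|P|)\}$ is a test. Consequently, for all $P$ and all $w\in\cV(P)$ with coefficients bounded by $n^{70}$,
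\begin{equation}\label{eq:test1}
 |\langle w,\xi\rangle|\le\|w\|\sqrt{3\cR+9\Lambda(|P|)}+1 .
\end{equation}
Next, $(\|D\chi\xi\|^2-2\|D\|_F^2)/(4\|D\|^2)$ is a test, as one sees by diagonalizing. Hence
\begin{equation}\label{eq:test2}
 \|D\chi\xi\|^2=o(t_n+\cR).
\end{equation}
Gaussian tails show that one quarter of the following sum is a test, so
\begin{equation}\label{eq:test3}
 \sum_i\bigl[(|z_i|-\log^{3/4}n)_+^2+(|\xi_i|-\log^{3/4}n)_+^2\bigr]=O(\cR).
\end{equation}

For the last test, divide the actions into four classes according to their side and the sign of $z_i$. On each class $u_i=z_i\cot\vartheta$. Here $\vartheta=\alpha_\sR$ for used rows and unused columns, and $\vartheta=\alpha_\sC$ for the other two classes. Fix a locally Lipschitz function $\phi$ whose gradient has polynomial growth and which satisfies
$|\phi(u,\xi)|\le C(1+\xi^2)\one_{\{|u|\le C(1+|\xi|)\}}$.
Let $m_\phi=(2\pi)^{-1/2}\int\E\phi(u,Z)\,du$, integrated over the half-line belonging to the class. For deterministic $\vartheta\le1$, the contribution of one action under $\Gamma_{\tilde a}$ has mean $\vartheta(m_\phi+O(\vartheta+n^{-1/2}\log n))$. Its centered logarithmic moment generating function is at most $C_\phi\mu^2\vartheta$ at small arguments $\pm\mu$. Taking a maximum over both signs and a grid of $\vartheta$ with mesh $\eta$ produces a test. For every small fixed $\mu>0$ we obtain
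\begin{equation}\label{eq:test4}
 \Bigl|\sum_{i\in\text{class}}\phi(u_i,\xi_i)-n\vartheta m_\phi\Bigr|\le(C_\phi\mu+o(1))\,n\theta+2\cR/\mu .
\end{equation}

\subsection{Absorbing the error}

We first show that $\gamma=o(\sqrt n)$. Let $w$ be the restriction of $(M+D)d$ to the actions used in at least one game. By \eqref{eq:common}, $w\in\cV(\cX)$. Skew-symmetry gives $\langle w,d\rangle=0$. Since $\|r\|=o(\sqrt n)$, it follows that $\langle w,\xi\rangle=\|w\|^2+o(n)$. Also $\langle d,Md\rangle_\sR=-\langle d,Md\rangle_\sC$. Cauchy--Schwarz on the side where $w$ is shorter gives $\gamma^2\le\|w\|^2/2+o(n)$, and so $\cR\le\|w\|^2/4+o(n)$. Now \eqref{eq:test1} reads
\[
 \|w\|^2\le\|w\|\sqrt{\tfrac34\|w\|^2+o(n)}+o(n).
\]
Thus $\|w\|^2=o(n)$, which proves the claim.

Define
\[
 y=(u+F)_+-u_+,\qquad \cT=t_n+n\theta+\|y\|^2+\cR+\|r\|^2 .
\]
Choose a deterministic $\sigma_n\to0$ such that $\theta\le\sigma_n^3$ with high probability. Put
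\[
 \cB=\{i:|z_i|\le\sigma_n\},\qquad \ell=\sigma_n\cot\theta,\qquad S=\{i:|F_i|>\ell/2\}.
\]
The actions in $\cB$ are the marginal ones. Outside $\cB$ we have $|u_i|\ge\ell$, and $\ell\to\infty$ in probability. Let $\mathcal U$ be the set of used actions outside $\cB$. Then $|y_i|\ge\min(|F_i|,\ell)$ on $\mathcal U$, and $y_i=\chi_iF_i$ outside $\cB\cup S$.

The perturbation cannot single out the marginal actions. Given $q$, the numbers $f_i$ on the row side are fixed and the numbers $z_i$ are exchangeable. Order the rows by $f_i$. By Hoeffding's inequality for sampling without replacement, with high probability at least a quarter of every initial or final segment longer than $C\log n$ lies in $\mathcal U$. The proportion of marginal rows among the first $k$ rows of $\cB\cup\mathcal U$ is a reverse martingale in $k$, with mean $o(1)$ by Lemma~\ref{lem:close}(b). Doob's inequality gives $|P\cap\cB|\le o(1)|P\cap\mathcal U|$ for all initial segments $P$ at once. The same holds for final segments and for columns. On each side, every set $\{|F_i|>t\}$ is the union of an initial and a final segment. Integrating over $t\le\ell$, we find
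\begin{equation}\label{eq:marginal}
 \|F_{\cB\setminus S}\|^2=o(\|y\|^2),\qquad |S|=O(\log n+\|y\|^2/\ell^2).
\end{equation}
Because $\Lambda(k)\le C\sqrt{nk}$ and $\sqrt n/\ell=o(\sqrt{n\theta})$, it follows that $|S|\le\Lambda(|S|)=o(\cT)$. Apply \eqref{eq:test1} with $P=S$, first to $\xi_S$ and then to the restriction of $\chi F\one_{S^c}$ to one side. The latter has norm $O(\|y\|)$. On either side,
\begin{equation}\label{eq:onS}
 \|\xi_S\|^2=O(\cR)+o(\cT),\qquad
 \sum_{i\notin S}\chi_iF_i\xi_i=O(\sqrt{\cR\cT})+o(\cT).
\end{equation}

Put $h=r+F\one_{\cB\setminus S}$. For $i\in\cB\setminus S$, \eqref{eq:update} says that $u_i'=u_i+\xi_i+h_i$. Outside $\cB\cup S$ we have $|F_i|\le|u_i|/2$. In both cases a switch requires $|u_i|\le2|\xi_i+h_i|$. Therefore
\begin{equation}\label{eq:dichotomy}
 i\in\cX\setminus S\quad\Longrightarrow\quad |h_i|\ge1+|\xi_i|\ \text{ or }\ |u_i|\le2+4|\xi_i| .
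\end{equation}
We always have $|d_i-y_i|\le|\xi_i+r_i|$, and outside $\cX$ we have $d_i=\chi_i(\xi_i+r_i+F_i)$. Combining these facts with \eqref{eq:test4} and \eqref{eq:onS} gives
\begin{equation}\label{eq:rough}
 \sum_{i\in\cX\cup S}(1+\xi_i^2+d_i^2)+\|d-\chi\xi\|^2=O(\cT).
\end{equation}

This controls every term of \eqref{eq:R}. By \eqref{eq:test2} and $\|D\|=o(1)$, we have $\|r\|^2=o(\cT)$. Since $v_i\le C(1+|z_i|+|\xi_i|+|d_i-\chi_i\xi_i|)$, \eqref{eq:test3} gives $H=O(\cT)$. Outside $\cX\cup S$ we have $d_i((M+D)d)_i=-\chi_iF_id_i$. Thus \eqref{eq:onS} and \eqref{eq:rough} give $\langle d,(M+D)d\rangle_\sR=O(\cT)$, and
\[
 |\gamma|=O(\cT/\sqrt n+\|r\|).
\]
Multiply by $|\gamma|$ and use $\gamma=o(\sqrt n)$ in the first term. The result is $\gamma^2=o(\cT)$. We conclude that
\begin{equation}\label{eq:small}
 \cR+\|r\|^2+\|h\|^2=o(\cT).
\end{equation}
In particular, letting $\mu\downarrow0$ after $n\to\infty$, the left side of \eqref{eq:test4} is $o(\cT)$.

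\subsection{Counting the switches and solving for the angle}

Enlarge $S$ to $S^+$ by adding every action outside $\cB$ that lies in $\cX$ or satisfies $|u_i|\le2+4|\xi_i|$. The added actions have $|u_i|\ge\ell$. Apply \eqref{eq:dichotomy}, and apply \eqref{eq:test4} to functions supported on $|u|\ge L$ for arbitrarily large fixed $L$. Together with \eqref{eq:onS} this gives
\begin{equation}\label{eq:Splus}
 \sum_{i\in S^+}(1+\xi_i^2)=o(\cT).
\end{equation}
Every switch outside $S^+$ is a sign change from $u_i$ to $u_i+\xi_i+h_i$ at a marginal action. For fixed $\epsilon>0$, only $o(\cT)$ actions have $|h_i|>\epsilon$. Bound the indicator of a sign change above and below by Lipschitz functions in \eqref{eq:test4}, and let $\epsilon\downarrow0$. A class with angle $\vartheta$ contains
\begin{equation}\label{eq:count}
 \frac{n\vartheta}{\sqrt{2\pi}}\int_0^\infty\Pp(Z>u)\,du+o(\cT)=\frac{n\vartheta}{2\pi}+o(\cT)
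\end{equation}
switches. The row support thus shrinks by $n(\alpha_\sR-\alpha_\sC)/(2\pi)+o(\cT)$, and the column support by $n(\alpha_\sC-\alpha_\sR)/(2\pi)+o(\cT)$. Both changes equal $K-K'$, so
\begin{equation}\label{eq:equal}
 n|\alpha_\sR-\alpha_\sC|=o(\cT).
\end{equation}

For the second identity, \eqref{eq:update} gives
\[
 d_i((M+D)d)_i=d_i(\xi_i+r_i-d_i)=(u_iu_i')_--d_iF_i .
\]
These terms sum to zero. On $S^+$ use the middle expression. By \eqref{eq:Splus}, its sum is $-\|y_{S^+}\|^2+o(\cT)$. Outside $S^+$ use the last expression, and split $d=\chi\xi+(d-\chi\xi)$. The sum of $\chi_i\xi_iF_i$ is $o(\cT)$ by \eqref{eq:onS} and \eqref{eq:Splus}. On the marginal actions, both $(d_i-\chi_i\xi_i)F_i$ and $y_i^2$ sum to $o(\cT)$ by \eqref{eq:marginal}. On the others, $(d_i-\chi_i\xi_i)F_i=y_i^2+y_ir_i$. Hence
\[
 \|y\|^2=\sum_{i\in\cB\setminus S^+}\bigl(u_i(u_i+\xi_i+h_i)\bigr)_-+o(\cT).
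\]
Removing $h_i$ changes a summand by at most $2|h_i||\xi_i|\one_{\{|u_i|\le2|\xi_i|\}}+2h_i^2$. These errors total $o(\cT)$ by Cauchy--Schwarz and \eqref{eq:test4}. By \eqref{eq:Splus}, the sum can then be extended to all actions. For $\phi(u,\xi)=(u(u+\xi))_-$ we have $m_\phi=(2\pi)^{-1/2}\E Z_+^3/6=1/(6\pi)$. Summing over the four classes and using \eqref{eq:equal},
\begin{equation}\label{eq:y}
 \|y\|^2=\frac{2n\theta}{3\pi}+o(\cT).
\end{equation}
With \eqref{eq:small}, this shows that $\cT=O(t_n+n\theta)$.

It remains to express $y$ through $\cE$. An exchangeable random unit vector $w\ge0$ satisfies $\E ww^\top\preceq(\mathrm{Id}+\one\one^\top)/n$. Apply this to $\hat p$, to $\hat q$, and to $\hat p$ conditionally on $q$. Since $\one^\top\Delta\one=0$,
\begin{equation}\label{eq:fmoments}
 \E\cE\le\E\|f\|^2\le2t_n^3/n^2,\qquad
 \E\langle x,f\rangle_\sR^2=\E\langle x,f\rangle_\sC^2\le t_n^3/n^2 .
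\end{equation}
Put $f_i^\circ=F_i\tan\beta_i$, so that $f-f^\circ$ is constant on each side. Let $P$ be the set of actions of one side that are used in both games. By skew-symmetry and \eqref{eq:offdiag}, the inner product of $x$ and $Md$ on this side is $o(\sqrt{n\cT})$. We have $\|x_\cX\|=o(\sqrt n)$. Thus \eqref{eq:common}, \eqref{eq:rough} and \eqref{eq:small} give $\langle x,F\rangle_P=o(\sqrt{n\cT})$, while \eqref{eq:fmoments} gives $\langle x,f\rangle_P=o(\sqrt{t_n^3/n})$. Since $\sum_{i\in P}x_i\ge cn$ with high probability,
\begin{equation}\label{eq:center}
 \|f-f^\circ\|^2=o(\theta^2\cT+t_n^3/n^2)=o(n\theta^3+t_n^3/n^2).
\end{equation}
For an unused action $y_i=(z_i+f_i^\circ)_+\cot\beta_i$. For a used action $y_i=\max(f_i^\circ\cot\beta_i,-z_i\cot\alpha_i)$. In either case $|(z_i+f_i^\circ)_+-(z_i)_+|$ lies between $|y_i|\tan\alpha_\sR$ and $|y_i|\tan\alpha_\sC$. Equations \eqref{eq:equal}, \eqref{eq:y} and \eqref{eq:center} now yield
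\[
 \cE=\frac{2n\theta^3}{3\pi}+o(n\theta^3+t_n^3/n^2).
\]
By \eqref{eq:fmoments}, $n\theta=O(t_n)$, and therefore $\cT=O(t_n)$. Take cube roots and use \eqref{eq:equal} and \eqref{eq:count}. This proves Theorem~\ref{thm:main}.\qed

\section{Changing every payoff, one payoff, or one action}\label{sec:examples}

We prove Corollary~\ref{cor:examples} by evaluating $\cE$. Subtracting the average entry $\bar\Delta$ changes $f$ by a vector of norm at most $2n|\bar\Delta|$. In all three cases this is $o(t_n^{3/2}/n)$, so we may compute $\cE$ before centering.

\paragraph{Every payoff.}
Condition on the noise. With high probability $\|\Delta\|\le C\varepsilon\sqrt n$ and $t_n$ lies between two constant multiples of $n\varepsilon^{2/3}$. The theorem applies to every deterministic sequence with these properties, and hence to the random perturbation. Given $A$, the $f_i$ are $N(0,\varepsilon^2)$ variables, independent within each side. The $i$th term of $\cE$ is at most $f_i^2$, and it equals $\chi_if_i^2$ unless $|f_i|\ge|z_i|$. Lemma~\ref{lem:close}(b) with $\sigma_n=\sqrt\varepsilon$ makes the exceptions negligible. Thus $\cE=(1+o(1))\,2K\varepsilon^2=(1+o(1))\,n\varepsilon^2$, which gives (a).

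\paragraph{One payoff.}
Here $t_n$ has order $n^{1/3}$. Let $i$ be the first row and $j$ the first column. The only possibly nonzero coordinates of $f$ are $f_i=\tau\sqrt{2/n}\,x_j$ and $f_j=-\tau\sqrt{2/n}\,x_i$. By exchangeability and Lemma~\ref{lem:close}(b), with high probability they are smaller in absolute value than $z_i$ and $z_j$. On that event
\[
 n\cE=2\tau^2(x_i^2+x_j^2)\one_{\{x_i>0,\ x_j>0\}} .
\]
Row and column labels can be permuted independently. The profile and $K/n\to1/2$ therefore give $(x_i,x_j)\Rightarrow((Z_1)_+,(Z_2)_+)$, jointly with the indicators of positivity. This proves (b).

\paragraph{One action.}
Let $q^-,V^-$ refer to the board without its first row. Restricting $p$ to the other rows shows that
\[
 \frac{V-p_1\max_jA_{1j}}{1-p_1}\le V^-\le V .
\]
Since $\E p_1=1/n$, we have $V^-=o(n^{-1/2})$. Lemma~\ref{lem:close}(a) gives $n\|q^-\|^2\to\pi$ in probability. The first row is independent of $q^-$, so
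\[
 \Pp\bigl(A_1q^--V^-\ge L/\sqrt n\bigr)\le C/L^2+o(1)
\]
for fixed $L$. Outside this event, subtracting $L/\sqrt n$ from the first row produces the same equilibrium as deleting it. For that perturbation $t_n$ has order $n^{2/3}$. The first coordinate of $f$ tends to $-L/\sqrt\pi$, and the rest of $f$ has norm $L\hat p_1=o(1)$. Hence $\cE=\min(x_1,L/\sqrt\pi)^2+o(1)$. Apply the theorem and then let $L\to\infty$. For deletion we obtain $n^{-2/3}N=c_*x_1^{2/3}+o(1)$. Since $x_1\Rightarrow Z_+$, this proves (c).\qed

\section{What the argument uses and where it stops}\label{sec:limits}

\paragraph{Opposed interests.}
Skew-symmetry enters the density through \eqref{eq:pyth}, where it separates $z$ and $\xi$ into independent Gaussian vectors. It enters again in \eqref{eq:y}, where it leaves only the switching actions to balance the perturbation. The equality of the support sizes cancels the angles from the Jacobian and later forces them to agree.

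\paragraph{The lower end of the range.}
The condition $t_n\gg\sqrt n\log n$ comes only from \eqref{eq:alldet}, which bounds all minors at once. Gaussian resampling avoids that union bound. For this reason the limit law for one changed payoff is proved only for Gaussian entries. We do not know whether it extends to every regular law.

\paragraph{The entry law and the perturbation.}
A density is needed in Lemmas~\ref{lem:isolate} and~\ref{lem:density}, so fair signs are not covered. The perturbation must be chosen without seeing the board, since exchangeability is what keeps it from concentrating on the marginal actions in \eqref{eq:marginal}.

\end{document}
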